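# Ground States of Recurrent ReLU Grid-Cell Networks are Hexagonal Lattices: Exact Global Optimality under Strong Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the global minimizers of the energy of the standard recurrent ReLU model of grid cells, a planar sheet of neurons coupled by difference-of-Gaussians inhibition. Simulations of this network form hexagonal patterns, but existing analyses are local or compare only a few candidate patterns. We prove that for every sufficiently large finite inhibition strength, one hexagonal lattice of identical bumps has the least energy among all nonnegative periodic activity patterns, with any period. It is the only minimizer up to rotation and translation. We identify its spacing and bump shape asymptotically, and show that on a large square sheet all but a vanishing fraction of the bumps of a ground state are hexagonally arranged. The result is equivalent to a sharp copositivity inequality, which also solves a family of nonnegative PCA problems exactly.

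## 1 Introduction

In this paper, we study the energy that a recurrent ReLU network with translation-invariant inhibition minimizes. Such networks are the standard mechanistic model of grid cells, whose firing fields form a hexagonal lattice (Hafting et al., 2005; Fuhs & Touretzky, 2006; Burak & Fiete, 2009). Similar circuits appear in recurrent networks trained to integrate velocity (Sorscher et al., 2023).

The energy is a non-convex quadratic function on the cone of nonnegative activities. It is invariant under all rigid motions of the plane, and nothing in it specifies a number of bumps, a shape or a lattice. To our knowledge, it has been open whether its global minimizer is hexagonal for any value of the parameters. We prove that it is, for all sufficiently strong inhibition.

### 1.1 Related work

The classical approach to neural pattern formation linearizes around the uniform state and follows the branches that bifurcate from it (Ermentrout & Cowan, 1979). Carrillo et al. (2023) do this rigorously for a stochastic grid-cell model. This method does not compare a branch with distant competitors. Rectification is a further obstacle, since an unstable mode grows until the nonnegativity constraint binds. Monsalve-Mercado & Leibold (2017) point out this difficulty for a related learning rule.

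A second line of work derives grids from a learning objective. Dordek et al. (2016) found that nonnegative PCA of place-cell inputs yields hexagons. Sorscher et al. (2019) connected that objective to pattern-forming dynamics, and explained the hexagons through a cubic interaction among three plane waves. Dorrell & Whittington (2026) review these theories. In contrast, we keep the hard constraint and allow every frequency.

The closest mathematical results concern crystallization. Theil (2006) proved that the triangular lattice is optimal for point particles with a class of potentials having a narrow well. Bourne et al. (2014) proved optimality for a particle model arising as a limit of a copolymer energy. Bétermin & Knüpfer (2018) treat particles of a prescribed radial shape, with lattices as the only competitors. A recent preprint proves optimality for point configurations of fixed density and all completely monotone functions of squared distance (OpenAI, 2026). None of these applies here. Our unknown is a function, our kernel is not monotone, and the number, masses and shapes of the bumps are all free.

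We borrow three ideas. Charging long-range interactions to nearest-neighbor strain and to defects is due to Theil (2006). Saturating a packing before taking its Delaunay triangulation is a standard route to Thue's theorem (Chang & Wang, 2010). Encoding a triangulation by two permutations is standard for combinatorial maps (Lando & Zvonkin, 2004). More broadly, the link between nonnegative quadratic programs and packing goes back to Motzkin & Straus (1965).

### 1.2 Contributions

- We prove that, for all sufficiently strong inhibition, the network has an exactly periodic hexagonal ground state, unique up to rigid motions.
- We show that the ground states form a Lyapunov-stable family on compatible sheets. On an arbitrary large $L\times L$ periodic sheet, only $O(L)$ of their $\Theta(L^2)$ bumps are defective.
- We derive a sharp copositivity inequality and solve nonnegative PCA globally for the corresponding kernels.

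## 2 Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$ and write $\Lambda=\mathbb Z+e^{i\pi/3}\mathbb Z$ for the hexagonal lattice. Let $\mathcal S$ be the set of nonnegative, locally square-integrable functions that are periodic under some full-rank lattice $\Gamma$, which may depend on the function. We write $\operatorname{av}(f)$ for the mean of a periodic function.

Fix $\gamma>1$ and let $K>0$ be the inhibition strength. The activity $s\in\mathcal S$ evolves by

$$
\partial_t s=-s+(1-K\,w*s)_+,\qquad w(x)=e^{-|x|^2}-e^{-\gamma|x|^2}. \tag{1}
$$

After rescaling, this is the continuum version of the network of Burak & Fiete (2009), without the directional offsets that couple it to velocity. Like other symmetric threshold-linear networks (Hahnloser et al., 2003), it has the energy

$$
E(s)=\operatorname{av}\Big(\tfrac12s^2+\tfrac K2\,s\,(w*s)-s\Big). \tag{2}
$$

Indeed, along (1) we have $\frac{d}{dt}E=-\operatorname{av}((\partial_ts)^2)-\operatorname{av}(s\,(Kw*s-1)_+)\le0$.

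On each torus $\mathbb R^2/\Gamma$, the energy is coercive on the nonnegative cone because $w\ge0$. It is weakly lower semicontinuous because convolution is compact. Hence minimizers exist, and we call them *ground states*. Their first-order condition is the steady-state equation

$$
s=(1-K\,w*s)_+. \tag{3}
$$

Multiplying (3) by $s$ shows that every steady state has $E(s)=-\frac12\operatorname{av}(s)$.

Throughout, we set

$$
\kappa=\gamma-1,\qquad \varepsilon=K^{-1/4},\qquad R^2=\tfrac12\log K,\qquad \eta=R^{-2},
$$

so that $\varepsilon^{-2}=e^{R^2}$. Unless stated otherwise, constants $c,C>0$ depend only on $\gamma$, and asymptotic notation refers to $K\to\infty$.

### 2.1 Warm-Up: A Single Bump

Consider an isolated bump $s(x)=\varphi(x/\varepsilon)$, and write $q(\varphi)=\int\varphi$. Its total energy is $\varepsilon^2S(\varphi)$, where

$$
S(\varphi)=\tfrac12\|\varphi\|_2^2+\tfrac12\iint\varepsilon^{-2}w(\varepsilon(y-y'))\varphi(y)\varphi(y')\,dy\,dy'-q(\varphi).
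$$

Let $S_0$ be the same functional with the limiting kernel $\kappa|y-y'|^2$. Define

$$
q_0=\tfrac34\sqrt{\tfrac{\pi}{2\kappa}},\qquad e_0=\tfrac{q_0}{2},\qquad \varphi_0(y)=\big(\tfrac34-\kappa q_0|y|^2\big)_+ .
$$

Let $\mathcal P$ be the convex set of *profiles*: functions $0\le\varphi\le1$ supported in $\{|y|\le M\}$ with $\int y\varphi=0$. The constant $M=M(\gamma)$ is fixed in Lemma 2 and is large enough that $\varphi_0\in\mathcal P$.

**Lemma 1.** *We have $S_0(\varphi_0)=-e_0$. For all $\varphi\in\mathcal P$, we have $S_0(\varphi)\ge-e_0+\frac13\|\varphi-\varphi_0\|_2^2$.*

Thus a bump gains about $e_0$ at best, while two bumps at distance $r$ pay about $q_0^2e^{R^2-r^2}$. This suggests that the network packs disks of diameter about $R$. An exact statement must also account for bumps deforming each other and interacting at every distance.

## 3 Global Optimality

### 3.1 The Hexagonal Ground State

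**Theorem 1.** *For every $\gamma>1$ there is a $K_0$ such that the following holds for all $K\ge K_0$. There are a spacing $a>0$ and a profile $\varphi_*\in\mathcal P$, invariant under rotation by $60^\circ$, such that*

$$
s_K(x)=\sum_{v\in\Lambda}\varphi_*\Big(\frac{x-av}{\varepsilon}\Big)
$$

*satisfies $E(s)\ge E(s_K)$ for all $s\in\mathcal S$. Equality holds if and only if $s$ is a rotated and translated copy of $s_K$. Furthermore, as $K\to\infty$,*

$$
a^2=\tfrac12\log K+\log(3q_0\log K)+o(1),\qquad \|\varphi_*-\varphi_0\|_2\to0 .
$$

Optimality and uniqueness hold exactly at each $K\ge K_0$, and $K_0$ does not depend on the period of the competitor. The theorem therefore excludes stripes and squares, as well as patterns with arbitrarily rare vacancies, dislocations or modulations.

**Remark 1.1.** Since $E=-\frac12\operatorname{av}(s)$ at steady states, the hexagonal pattern also has the largest mean activity among all periodic steady states.

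### 3.2 Finite Sheets

A given sheet need not be compatible with the optimal lattice. The next result covers compatible sheets and general square sheets. A *bump* is an isolated piece of the support with diameter $O(\varepsilon)$ and total activity at least $q_0\varepsilon^2/16$, as made precise in Lemma 2.

**Theorem 2.** *Fix $K\ge K_0$.*

*(a) If $\Gamma\subseteq a\Lambda$, the ground states on $\mathbb R^2/\Gamma$ are the translates of finitely many rotations of $s_K$. This set is Lyapunov stable in $L^2$ under (1).*

*(b) For all large $L$, every ground state on $\mathbb R^2/L\mathbb Z^2$ has $\Theta(L^2)$ bumps, and its activity outside them has integral $O(L)$. For each $\xi\in(0,1)$, all but $O(L/\xi^2)$ bump centers have the following property: the six nearest centers lie within $\xi$ of the vertices of a regular hexagon of side $a$ around it. The implied constants depend on $K$ and $\gamma$.*

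### 3.3 Outline of the Proof

We first show that every steady state splits into well-separated bumps and a weak residue. We then choose the best hexagonal lattice of identical symmetric bumps, and compare an arbitrary steady state with it along a Delaunay triangulation.

The main difficulty is that the first-order terms in this comparison must cancel exactly. Any uncanceled linear term, however small, would outweigh the quadratic gain at a small enough deformation. We therefore attach all variables to directed edges. Every lattice displacement is represented by a word in two permutations of these edges, and such a word is a bijection even when the triangulation has defects. After summation, each linear term depends only on the average edge variable. These terms are then controlled by the optimality conditions of the best lattice. Appendix A contains the full proofs.

## 4 Ground States and Copositivity

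### 4.1 An Equivalent Copositive Inequality

For nonzero $s\in\mathcal S$, let $Q(s)=\operatorname{av}(s^2)+K\operatorname{av}(s\,(w*s))$. Then $\min_{t\ge0}E(ts)=-\operatorname{av}(s)^2/(2Q(s))$. The optimality statement in Theorem 1 is therefore equivalent to

$$
\operatorname{av}(s^2)+K\operatorname{av}(s\,(w*s))-\frac{\operatorname{av}(s)^2}{\operatorname{av}(s_K)}\ \ge\ 0\qquad\text{for all }s\in\mathcal S. \tag{4}
$$

Equality holds only for nonnegative multiples of rigid copies of $s_K$. Thus the quadratic form in (4) is copositive on every torus, and we know all of its nonnegative zeros.

### 4.2 Nonnegative PCA

**Theorem 3.** *For every sufficiently small $\beta>0$ there is a $K\ge K_0$ such that*

$$
\max_{f\in\mathcal S,\ \operatorname{av}(f^2)=1}\ \beta\operatorname{av}(f)^2-\operatorname{av}(f\,(w*f))=\frac1K .
$$

*The maximizers are exactly the normalized rigid copies of $s_K$.*

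Adding $(\int w)\operatorname{av}(f^2)$ makes this objective positive semidefinite and leaves its maximizers unchanged. It is then nonnegative PCA for a stationary covariance with a white component, a difference-of-Gaussians component and a weak global correlation. This covariance differs from the place-cell covariance of Dordek et al. (2016), which we do not treat.

## 5 Conclusion

We showed that a recurrent ReLU network with strong, isotropic difference-of-Gaussians inhibition has an exactly hexagonal ground state. Two limitations remain. First, we have not computed $K_0$, and our estimates require far stronger inhibition than is used in simulations. Second, we do not prove that the dynamics reach a ground state from a random initialization. It would be interesting to treat moderate inhibition, and three-dimensional sheets, where different close packings compete.

## A Appendix

Throughout, $K$ is sufficiently large in terms of $\gamma$. For profiles, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\{|y|\le M\})$.

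### A.1 Proof of Lemma 1

Direct integration gives

$$
\int\varphi_0=q_0,\qquad \|\varphi_0\|^2=\frac{q_0}{2},\qquad \kappa\int|y|^2\varphi_0=\frac14 .
$$

Hence $S_0(\varphi_0)=-e_0$, and the gradient of $S_0$ at $\varphi_0$ is

$$
G_0=\varphi_0+\kappa q_0|y|^2-\tfrac34=\big(\kappa q_0|y|^2-\tfrac34\big)_+ .
$$

Let $\delta$ satisfy $\int y\delta=0$, and put $\mu=\int\delta$. The quadratic part of $S_0$ is

$$
Q_0(\delta)=\tfrac12\|\delta\|^2+\kappa\mu\int|y|^2\delta
=\tfrac12\|\delta\|^2+\frac{3\mu^2}{4q_0}-\frac{\mu}{q_0}\langle\varphi_0,\delta\rangle+\frac{\mu}{q_0}\langle G_0,\delta\rangle .
$$

The third term has absolute value at most $|\mu|\|\delta\|/\sqrt{2q_0}\le 3\mu^2/(4q_0)+\|\delta\|^2/6$. Therefore

$$
Q_0(\delta)\ge\tfrac13\|\delta\|^2+\frac{\mu}{q_0}\langle G_0,\delta\rangle. \tag{5}
$$

Taking $\delta=\varphi-\varphi_0$ gives

$$
S_0(\varphi)+e_0\ge(1+\mu/q_0)\langle G_0,\delta\rangle+\tfrac13\|\delta\|^2 .
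$$

Both $1+\mu/q_0=q(\varphi)/q_0$ and $\langle G_0,\delta\rangle=\langle G_0,\varphi\rangle$ are nonnegative. ∎

### A.2 Decomposition of Steady States

Set $\theta=e_0/8$ and $r=0.99R$. For a steady state $s\in\mathcal S$, let $\nu=\varepsilon^{-2}s\,dx$.

**Lemma 2.** *There is a constant $M$ such that the support of every steady state splits into bumps and a residue $\Sigma$, invariantly under its periods, with these properties.*

1. *Each bump has $\nu$-mass at least $\theta$ and lies within $M\varepsilon$ of its barycenter, which we call its center.*
2. *Each center is at distance at least $R-1$ from all other centers and from $\Sigma$.*
3. *For every $y\in\Sigma$, we have $\nu(B(y,r))\le2\theta$.*

**Proof.** By (3), $s$ is continuous, $0\le s\le1$, and

$$
e^{R^2}(w*\nu)(x)\le1\qquad\text{for }x\in\operatorname{supp}s. \tag{6}
$$

We also use the bound $w(x)\ge c\min(1,|x|^2)e^{-|x|^2}$.

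Let $B$ be a unit disk with $\nu(B)\ge\theta$, and let $z$ be the barycenter of $\nu|_B$. We call $\operatorname{supp}s\cap\overline B(z,3)$ a bump. A point $x$ of this bump is within distance 5 of every point of $B$. By (6) and Jensen's inequality,

$$
1\ge c\,\varepsilon^{-2}\int_B|x-x'|^2d\nu(x')\ge c\,\varepsilon^{-2}\theta|x-z|^2 .
$$

The bump thus has diameter at most $C\varepsilon$, and it contains all the mass of $B$. This proves (1). We enlarge $M$ if necessary so that $\varphi_0\in\mathcal P$.

Let $x_0$ be the center of this bump. A support point $x$ outside the bump is at distance at least 1 from it, so (6) gives

$$
1\ge c\,\theta\exp\big(R^2-(|x-x_0|+M\varepsilon)^2\big).
$$

Thus $|x-x_0|\ge R-\frac12$. It follows that two bumps are equal or disjoint, and that (2) holds.

If $y\in\Sigma$, then $\nu(B(y,1))<\theta$, since otherwise $y$ would belong to a bump. By (6), the annulus $1\le|x-y|\le r$ has mass at most $Ce^{r^2-R^2}=o(1)$. This proves (3). ∎

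### A.3 The Best Hexagonal Lattice

A hexagonal lattice of bumps with profile $\varphi$ and squared spacing $b\ge R^2$ has energy $\varepsilon^2H(\varphi,b)$ per bump, where

$$
H(\varphi,b)=S(\varphi)+\frac12\sum_{v\in\Lambda\setminus0}\iint e^{R^2}w\big(\sqrt b\,v+\varepsilon(y'-y)\big)\varphi(y)\varphi(y')\,dy\,dy' .
$$

Minimize $H(\varphi,b)/(\frac{\sqrt3}{2}b)$ over $b\in[R^2,2R^2]$ and over the profiles invariant under rotation by $60^\circ$. A minimizer $(\varphi_*,a^2)$ exists by weak compactness and lower semicontinuity. Fix one, and use it to define $s_K$.

Write $-P$ for the minimum, $A=\frac{\sqrt3}2a^2$ for the cell area, and $q_*=q(\varphi_*)$. Then $E(s_K)=-\varepsilon^2P$. Below, all derivatives of $H$ are evaluated at $(\varphi_*,a^2)$.

**Lemma 3.** *We have $a/R\to1$, $\|\varphi_*-\varphi_0\|\to0$ and $PA\to e_0$. Moreover,*

$$
H(\varphi_*,a^2)+PA=0,\qquad \partial_bH+\tfrac{\sqrt3}2P=0,\qquad \langle\nabla_\varphi H,\varphi-\varphi_*\rangle\ge0\ \ \text{for all }\varphi\in\mathcal P. \tag{7}
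$$

**Proof.** The kernels of $S$ and $S_0$ differ uniformly by $O(\varepsilon^2)$. At the test point $(\varphi_0,R^2+R)$ the interaction sum is $o(1)$, so $H=-e_0+o(1)$ there. Hence

$$
H(\varphi_*,a^2)\le-(e_0-o(1))\,a^2/R^2 .
$$

On the other hand, Lemma 1 and the term $v=1$ give

$$
H(\varphi_*,a^2)\ge-e_0-o(1)+\tfrac13\|\varphi_*-\varphi_0\|^2+c\,q_*^2e^{R^2-a^2}.
$$

Since $a\ge R$, these two bounds give the three limits, and also $a^2-R^2\to\infty$.

The first identity in (7) is the definition of $P$. The second holds because $a^2$ is interior to $[R^2,2R^2]$. The inequality holds for invariant $\varphi$ by minimality. Since $\nabla_\varphi H$ is itself invariant, averaging $\varphi$ over the six rotations extends the inequality to all of $\mathcal P$. ∎

### A.4 Lattice Displacements as Words

A *dart* of a triangulation of the plane is a directed edge. A dart $d$ has a tail $x_d$, a length $|d|$ and a unit direction $u_d\in\mathbb C$. Let $\iota d$ be its reverse, and let $\sigma d$ be the next dart counterclockwise with the same tail. Both $\iota$ and $\sigma$ are permutations of the darts.

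The triangle to the left of $d$ has sides $d$, $\sigma d$ and $\sigma\iota\sigma d$. Their lengths determine its angle $\alpha_d$ at $x_d$ by the law of cosines. We have

$$
(x_{\iota d},u_{\iota d})=(x_d+|d|u_d,\,-u_d),\qquad (x_{\sigma d},u_{\sigma d})=(x_d,\,e^{i\alpha_d}u_d). \tag{8}
$$

For each $v\in\Lambda\setminus0$, fix a word $g_v$ in $\sigma,\iota$ that takes the dart $0\to1$ to the dart $v\to v+1$ in the equilateral triangulation of $\Lambda$. By following a shortest path, we can choose it to have length at most $C|v|$.

Now apply (8) along $g_v$ in an arbitrary triangulation. This uses only the lengths $|hd|$ for $h$ in a fixed list $\mathcal H_v$ of at most $C|v|$ words. We add to this list $g_v$ itself and the words giving the sides of the triangles to the left of $d,\sigma d,\dots,\sigma^5d$. Writing $\tau_h=|hd|^2-a^2$, we obtain

$$
x_{g_vd}=x_d+u_d\,p_v(\tau),\qquad u_{g_vd}=u_d\,e^{i\Theta_v(\tau)}. \tag{9}
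$$

We regard the $\tau_h$ as independent variables. The recursion then defines smooth functions $p_v,\Theta_v$ on $\|\tau\|_\infty\le1$, which do not depend on the triangulation. If all $\tau_h$ equal $b-a^2$, then $p_v=\sqrt b\,v$ and $e^{i\Theta_v}=1$.

Put $\lambda=(1-\eta)e^{R^2-a^2}$, and define

$$
k_v(\tau;y,y')=e^{R^2}w\big(p_v+\varepsilon(e^{i\Theta_v}y'-y)\big)-\mathbf 1_{|v|=1}\,\lambda e^{a^2-|p_v|^2},
$$

$$
\Psi_v(\tau,\varphi,\varphi')=\iint k_v(\tau;y,y')\varphi(y)\varphi'(y')\,dy\,dy'.
$$

Thus $\Psi_v$ is the interaction of two bumps, with the leading nearest-neighbor term removed.

**Lemma 4.** *There is a constant $c_1\in(0,1)$ such that, if $\|\tau\|_\infty\le c_1|v|^{-3}$, then $|p_v(\tau)-av|\le1/(2a)$ and*

$$
\Big|\frac{d^j}{dz^j}k_v(z\tau;y,y')\Big|\le C\eta\lambda e^{-|v|^2}\|\tau\|_\infty^j
$$

*for $j=0,1,2$, $z\in[0,1]$ and $|y|,|y'|\le M$.*

**Proof.** Consider the path $z\mapsto z\tau$ and let $j\in\{1,2\}$. Each length in (8) has $j$th derivative at most $C\|\tau\|_\infty^j/a$ in absolute value. For each angle the bound is $C\|\tau\|_\infty^j/a^2$. The point $p_v$ is a sum of at most $C|v|$ steps, and the direction of each step is a sum of at most $C|v|$ angles. Therefore

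$$
|p_v^{(j)}|+|\Theta_v^{(j)}|\le C|v|^3\|\tau\|_\infty^j/a .
$$

This gives the first claim when $c_1$ is small.

Suppose $|v|=1$. Write $p=p_v$ and $y''=e^{i\Theta_v}y'-y$. Then

$$
k_v=e^{R^2-|p|^2}\Big[e^{|p|^2-|p+\varepsilon y''|^2}\big(1-e^{-\kappa|p+\varepsilon y''|^2}\big)-1+\eta\Big].
$$

For $j=0,1,2$, the $j$th derivative of the prefactor is $O(\lambda\|\tau\|_\infty^j)$. The $j$th derivative of the bracket is

$$
O\big((\eta+\varepsilon a+a^2e^{-\kappa a^2/2})\|\tau\|_\infty^j\big)=O(\eta\|\tau\|_\infty^j).
$$

The product rule gives the bound.

Otherwise $|v|\ge\sqrt3$. The argument of $w$ has modulus at least $a|v|-1$, and $w$ and its first two derivatives are $O((1+|x|^2)e^{-|x|^2})$. We also have $e^{R^2}\le2\lambda e^{a^2|v|^2/3}$ and $(a|v|-1)^2\ge0.9a^2|v|^2$. The chain rule gives the bound $C\lambda e^{-a^2|v|^2/2}\|\tau\|_\infty^j$, which suffices. ∎

For $b$ near $a^2$, these definitions give

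$$
H(\varphi,b)=S(\varphi)+3\lambda q(\varphi)^2e^{a^2-b}+\rho(\varphi,b),\qquad \rho(\varphi,b)=\tfrac12\sum_{v\ne0}\Psi_v\big((b-a^2)\mathbf 1,\varphi,\varphi\big).
$$

Gaussian decay justifies differentiating this sum term by term. From now on, $\rho$ and its derivatives are evaluated at $(\varphi_*,a^2)$. Set

$$
J=\lambda q_*^2,\qquad V=6\lambda q_*+\nabla_\varphi\rho .
$$

The two identities in (7) become

$$
S(\varphi_*)+3J+\rho+PA=0,\qquad -3J+\partial_b\rho+\tfrac{\sqrt3}2P=0. \tag{10}
$$

By Lemma 4, both $\partial_b\rho$ and $\|\nabla_\varphi\rho\|_\infty$ are $O(\eta\lambda)$. The second identity and Lemma 3 therefore yield

$$
\lambda=(1+o(1))\frac{\eta}{6q_0},\qquad J\asymp P\asymp\eta,\qquad \|V\|_\infty\le C\eta. \tag{11}
$$

**Lemma 5.** *Let $\varphi\in\mathcal P$ have $q(\varphi)\ge\theta$, and put $\delta=\varphi-\varphi_*$. Then*

$$
S(\varphi)\ge S(\varphi_*)-\langle V,\delta\rangle+\tfrac14\|\delta\|^2 .
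$$

**Proof.** Let $G=\nabla_\varphi H=\nabla S(\varphi_*)+V$. Lemma 3 and (11) give $\|G-G_0\|\to0$. Put $\mu=\int\delta$, so that $|\mu|\le C\|\delta\|$. By (5),

$$
\begin{aligned}
S(\varphi)-S(\varphi_*)+\langle V,\delta\rangle&=\langle G,\delta\rangle+Q_0(\delta)+O(\varepsilon^2)\|\delta\|^2\\
&\ge(1+\mu/q_0)\langle G,\delta\rangle+(\tfrac13-o(1))\|\delta\|^2 .
\end{aligned}
$$

Finally, $\langle G,\delta\rangle\ge0$ by (7), and $q_0+\mu\ge\theta+q_0-q_*>0$. ∎

### A.5 The Energy Inequality

Let $s$ be a $\Gamma$-periodic steady state. Passing to a sublattice does not change $E(s)$, so we assume that all nonzero vectors of $\Gamma$ are longer than $10R$. Write $|\Gamma|$ for the area of a period cell.

Let $X$ be the set of bump centers. We enlarge $X$ in two stages, keeping all pairwise distances at least $r$. First we add $\Gamma$-orbits of points of $\Sigma$ for as long as possible. Then we add orbits of arbitrary points for as long as possible. Call the resulting set $Z$. We call the points of $X$ *real* and the added points *ghosts*.

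Let $N$ be the number of points of $Z$ per period, and $N_0$ the number of ghosts per period. Every point of $\Sigma$ is within $r$ of a ghost lying in $\Sigma$. By Lemma 2, the $\nu$-mass of $\Sigma$ per period is at most $2\theta N_0$.

Take a $\Gamma$-periodic Delaunay triangulation of $Z$. Its sides are at least $r$, and by maximality its circumradii are at most $r$. The law of sines shows that all angles are at least $30^\circ$, and hence at most $120^\circ$. Consequently:

- every degree is at most 12;
- every triangle has area at least $\frac{\sqrt3}4r^2$, since its largest angle lies in $[60^\circ,120^\circ]$;
- there are $2N$ triangles and $6N$ darts per period, by counting angles.

Sums over darts are taken modulo $\Gamma$. Every word in $\sigma,\iota$ permutes this finite set.

If $x_d$ is real, define $\varphi_d(y)=s(x_d+\varepsilon u_dy)$ for $|y|\le M$. Then $\varphi_d\in\mathcal P$ and $q(\varphi_d)\ge\theta$. Put $\delta_d=\varphi_d-\varphi_*$ in this case, and $\delta_d=0$ if $x_d$ is a ghost. Define the strain of a dart by

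$$
\ell_d=\begin{cases}\min(|d|^2-a^2,\,2)&\text{if both ends of }d\text{ are real},\\ 2&\text{otherwise}.\end{cases}
$$

Finally, set

$$
\bar\ell=\tfrac16\sum_d\ell_d,\qquad\bar\delta=\tfrac16\sum_d\delta_d,\qquad D=\sum_d\ell_d^2,\qquad\Delta=\sum_d\|\delta_d\|^2 .
$$

We will use the following observation.

**Degree criterion.** If all sides of the triangles to the left of $d,\sigma d,\dots,\sigma^5d$ have $|\ell|\le1$, then $x_d$ has degree six. Indeed, these six consecutive angles are $60^\circ+o(1)$. Five of them cannot complete a turn, and they leave no room for a seventh angle of at least $30^\circ$.

In particular, at most $CD$ darts have a tail whose degree is not six.

**Proposition 6.** *Every such steady state satisfies*

$$
|\Gamma|\big(\varepsilon^{-2}E(s)+P\big)\ge c\,(\eta D+\Delta+N_0).
$$

**Proof.** For $x\in X$, let $S_x=S(\varphi_d)$, where $d$ is any dart at $x$. This is well defined because $S$ is rotation invariant. Let $\nu_x$ be the restriction of $\nu$ to the bump at $x$, and let $q_x$ be its mass. For distinct $x,x'\in X$, put

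$$
I(x,x')=e^{R^2}\iint w(z-z')\,d\nu_x(z)\,d\nu_{x'}(z'),
$$

$$
m(x,x')=\lambda q_xq_{x'}e^{a^2-|x-x'|^2}\,\mathbf 1_{|x-x'|^2<a^2+2}.
$$

When the indicator is one, we have $I=(1+o(\eta))q_xq_{x'}e^{R^2-|x-x'|^2}$. The factor $1-\eta$ in $\lambda$ therefore ensures that $I\ge m\ge0$ for every pair.

Dropping the nonnegative quadratic terms that involve the residue gives

$$
\varepsilon^{-2}|\Gamma|E(s)\ge\sum_xS_x-2\theta N_0+\tfrac12\sum_{x,x'}m+\tfrac12\sum_{x,x'}(I-m). \tag{12}
$$

Here $x$ ranges over $X/\Gamma$ and $x'$ over $X\setminus\{x\}$. We bound these terms and the area in four steps.

*Step 1: self-energies.* At each real vertex, average Lemma 5 over its darts. The weight $1/\deg(x)$ is at least $1/12$. Replacing it by $1/6$ in the linear term changes nothing at vertices of degree six. At any other vertex, it costs at most $C\eta\|\delta_d\|\le\|\delta_d\|^2/100+C\eta^2$ per dart. For each ghost we use $-2\theta\ge S(\varphi_*)+0.7e_0$, which holds because $S(\varphi_*)\to-e_0$. Thus

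$$
\sum_xS_x-2\theta N_0\ge NS(\varphi_*)-\langle V,\bar\delta\rangle+\tfrac1{100}\Delta-C\eta^2D+0.7e_0N_0. \tag{13}
$$

*Step 2: area.* We claim that every triangle $T$, with strains $\ell_1,\ell_2,\ell_3$, satisfies

$$
|T|\ge\frac A2+\frac{\sqrt3}{12}\sum_i\ell_i-C\eta\sum_i\ell_i^2-0.015A\cdot\mathbf 1_{T\text{ has a ghost vertex}}. \tag{14}
$$

If $T$ has a ghost vertex, this follows from $|T|\ge\frac{\sqrt3}4r^2=(0.9801-o(1))A/2$ and $\ell_i\le2$.

Otherwise its sides are at least $R-1$. The sines of its angles are then at least $(R-1)/(2r)\ge0.505$, so its angles lie in $[30.3^\circ,119.4^\circ]$. If $T$ is not acute, then

$$
|T|\ge\tfrac12(R-1)^2\sin119.4^\circ\ge0.435R^2 .
$$

This implies (14), since $\sqrt3/4<0.434$ and $a/R\to1$.

Suppose now that $T$ is acute. In terms of the squared sides $b_i$,

$$
16|T|^2=2(b_1b_2+b_2b_3+b_3b_1)-b_1^2-b_2^2-b_3^2 .
$$

This expression increases in each variable on the convex cone of acute triples. The triple $(a^2+\ell_i)_i$ lies in that cone, because its entries are $(1+o(1))a^2$. It is also coordinatewise at most $(b_i)_i$, so replacing $b_i$ by $a^2+\ell_i$ does not increase the area. At $(a^2,a^2,a^2)$ the area is $A/2$ and each partial derivative is $\sqrt3/12$. The second derivatives nearby are $O(a^{-2})$ by homogeneity. Taylor's theorem gives (14).

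Now sum (14) over triangles. At most $12N_0$ of them have a ghost vertex, and $PA\to e_0$. Hence

$$
P|\Gamma|\ge NPA+\tfrac{\sqrt3}2P\bar\ell-C\eta^2D-0.2e_0N_0. \tag{15}
$$

*Step 3: leading interactions.* For a dart $d$, let $m_d$ be the value of $m$ at its two ends, or zero if an end is a ghost. Put $\mu=\int\delta_d$ and $\mu'=\int\delta_{\iota d}$. We claim that

$$
m_d\ge J-J\ell_d+\lambda q_*(\mu+\mu')+c\eta\ell_d^2-C\eta(\mu^2+\mu'^2). \tag{16}
$$

If $\ell_d=2$, then $m_d=0$. The claim follows from (11) and

$$
\lambda q_*(\mu+\mu')\le \tfrac12J+\tfrac12\lambda(\mu+\mu')^2 .
$$

If $\ell_d<2$, then $m_d=Je^{\zeta-\ell_d}$, where $\zeta=\log(1+\mu/q_*)+\log(1+\mu'/q_*)$. Bump masses lie in $[\theta,\pi M^2]$, so

$$
|\zeta|\le C,\qquad \zeta^2\le C(\mu^2+\mu'^2),\qquad \zeta\ge\frac{\mu+\mu'}{q_*}-C(\mu^2+\mu'^2).
$$

Since $\zeta-\ell_d\ge-C$, we have $e^{\zeta-\ell_d}\ge1+\zeta-\ell_d+c(\zeta-\ell_d)^2$. Together with $(\zeta-\ell_d)^2\ge\ell_d^2/2-\zeta^2$, this proves (16).

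Summing (16) over darts gives

$$
\tfrac12\sum_{x,x'}m\ge3JN-3J\bar\ell+6\lambda q_*\!\int\bar\delta+c\eta D-C\eta\Delta. \tag{17}
$$

*Step 4: all remaining interactions.* For a dart $d$ and $v\in\Lambda\setminus0$, put $\tau=(\ell_{hd})_{h\in\mathcal H_v}$. Call the pair $(d,v)$ *clean* if $\|\tau\|_\infty\le c_1|v|^{-3}$.

Suppose $(d,v)$ is clean. Then all the darts $hd$ have real ends and untruncated strains, and $x_d$ has degree six. By (9) and Lemma 4, the real vertex $x_{g_vd}$ lies within $1/(2a)$ of $x_d+au_dv$. Its squared distance from $x_d$ is therefore below $a^2+2$ exactly when $|v|=1$. It follows that

$$
(I-m)(x_d,x_{g_vd})=\Psi_v(\tau,\varphi_d,\varphi_{g_vd}).
$$

For a fixed $d$, different clean values of $v$ give different vertices, all distinct from $x_d$. Since $I-m\ge0$, averaging over the six darts at a vertex yields

$$
\tfrac12\sum_{x,x'}(I-m)\ge\tfrac1{12}\sum_{(d,v)\text{ clean}}\Psi_v(\tau,\varphi_d,\varphi_{g_vd}). \tag{18}
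$$

Let $F_v(\tau,\delta,\delta')$ be the first-order Taylor polynomial at zero of $\Psi_v(\tau,\varphi_*+\delta,\varphi_*+\delta')$. Interpret the summand in (18) as zero when $(d,v)$ is not clean. We claim that for every $(d,v)$ the summand is at least

$$
F_v(\tau,\delta_d,\delta_{g_vd})-C\eta^2|v|^6e^{-|v|^2}\big(\|\tau\|_\infty^2+\|\delta_d\|^2+\|\delta_{g_vd}\|^2\big). \tag{19}
$$

For clean pairs this follows from Lemma 4, (11) and bilinearity in the profiles. For the other pairs, Lemma 4 and the boundedness of profiles give $|F_v|\le C\eta^2e^{-|v|^2}(1+\|\tau\|_\infty)$. Such pairs also satisfy $1+\|\tau\|_\infty\le C|v|^6\|\tau\|_\infty^2$, so (19) is nonpositive when its constant is large enough.

Every word permutes the darts. Therefore, for all $h$ and $v$,

$$
\sum_d\ell_{hd}=6\bar\ell,\qquad\sum_d\delta_{g_vd}=6\bar\delta,\qquad\sum_d\|\delta_{g_vd}\|^2=\Delta,\qquad\sum_d\|\tau\|_\infty^2\le C|v|D .
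$$

As $F_v$ is affine, the first two identities give

$$
\sum_dF_v(\tau,\delta_d,\delta_{g_vd})=6N\,F_v\big(\bar\ell\,\mathbf 1/N,\ \bar\delta/N,\ \bar\delta/N\big).
$$

Now sum (19) over $d$ and $v$. By the definition of $\rho$ and the convergence of $\sum_v|v|^7e^{-|v|^2}$,

$$
\tfrac12\sum_{x,x'}(I-m)\ge N\rho+\bar\ell\,\partial_b\rho+\langle\nabla_\varphi\rho,\bar\delta\rangle-C\eta^2(D+\Delta). \tag{20}
$$

*Conclusion.* Insert (13), (17) and (20) into (12), and add (15). The coefficients of $N$ and $\bar\ell$ vanish by (10). The terms in $\bar\delta$ cancel by the definition of $V$. What remains is

$$
|\Gamma|\big(\varepsilon^{-2}E(s)+P\big)\ge(c\eta-C\eta^2)D+\big(\tfrac1{100}-C\eta\big)\Delta+0.5e_0N_0 .
$$

No constant depends on $s$ or $\Gamma$, so the proposition holds once $\eta$ is small enough. ∎

### A.6 Proofs of the Theorems

#### A.6.1 Proof of Theorem 1

Let $s\in\mathcal S$. A ground state on the same torus is a steady state, so Proposition 6 applied to it gives $E(s)\ge-\varepsilon^2P=E(s_K)$.

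If equality holds, then $s$ is itself a ground state, and Proposition 6 forces $D=\Delta=N_0=0$. There are then no ghosts, and hence no residue. All triangles are equilateral of side $a$, so $X$ is a rigid copy of $a\Lambda$. Every bump equals $\varphi_*$ in the frame of each of its darts. Hence $s$ is a rigid copy of $s_K$. The converse holds because $E$ is invariant under rigid motions.

Lemma 3 gives $\varphi_*\to\varphi_0$. The formula for $a^2$ follows from (11) and $\lambda=(1-\eta)e^{R^2-a^2}$. ∎

#### A.6.2 Proof of Theorem 2

(a) By Theorem 1, the ground states are the $\Gamma$-periodic rigid copies of $s_K$. Only finitely many rotations of $a\Lambda$ contain $\Gamma$, because $a\Lambda$ has finitely many vectors of any given length.

Any minimizing sequence has a weakly convergent subsequence, whose limit is a ground state. Along this subsequence the convolution term and the linear term of (2) converge. The norms therefore converge too, so the convergence is strong. It follows that every $L^2$ neighborhood of the set of ground states contains $\{E<\min E+t\}$ for some $t>0$. Stability follows because $E$ is continuous and nonincreasing along (1).

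(b) In this part, constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $K$. Keep the bumps of $s_K$ centered in $[a,L-a]^2$, and extend the result periodically. There are $L^2/A+O(L)$ such bumps. The interactions of each bump within the square are at most those it has in the full lattice. Interactions across the boundary total $O(L)$ by Gaussian decay. Every ground state therefore satisfies

$$
L^2(\varepsilon^{-2}E+P)\le O(L).
$$

Proposition 6 now gives $D+N_0=O(L)$. Since $Z$ is $r$-separated and has covering radius at most $r$, we have $N=\Theta(L^2)$. This proves the claims on the number of bumps and on the residue.

All but $O(L/\xi^2)$ vertices have $|\ell|\le\xi$ on every side of every incident triangle. Such a vertex is real and has six real neighbors. The incident edge lengths differ from $a$ by at most $\xi/a$, and the incident angles differ from $60^\circ$ by at most $C\xi/a^2$. The neighbors thus lie within $C\xi/a\le\xi$ of the vertices of a regular hexagon of side $a$.

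These six are the nearest centers. Any other center at distance between $R-1$ and $a+1$ would lie within $0.6a$ of one of them, contradicting Lemma 2. ∎

#### A.6.3 Proof of Theorem 3

For $K\ge K_0$, inequality (4) and its equality case give

$$
\beta(K):=\frac1{K\operatorname{av}(s_K)}=\inf_{f\in\mathcal S\setminus0}\frac{K^{-1}\operatorname{av}(f^2)+\operatorname{av}(f\,(w*f))}{\operatorname{av}(f)^2}.
$$

The right side is finite and concave as a function of $1/K\in(0,\infty)$, so it is continuous. Moreover, $\operatorname{av}(s_K)=2\varepsilon^2P\asymp K^{-1/2}/\log K$, so $\beta(K)\to0$. Every $\beta\in(0,\beta(K_0))$ therefore equals $\beta(K)$ for some $K\ge K_0$. For this $K$, dividing (4) by $K$ gives both the stated maximum and its equality cases. ∎
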